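# Error bounds for convex constrained systems in Banach spaces: exact normal directions and extremal test points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider convex constrained set-valued systems with a nonempty closed solution set in a Banach space. The known primal characterization of their local and global error bounds tests all directions that are normal up to a tolerance, which must be the same at all points. We prove that the tolerance may depend arbitrarily on the point and on the normal, that only the normals in a James boundary need be tested, and that the error bound constant is preserved. Hence the exact-normal criterion of Lewis and Pang holds in every Banach space if the directions are taken in the bidual. We also prove that, on a bounded part of the solution set, the usual dual condition need only be checked at a set of points whose normals are dense. Under the Radon–Nikodým property, the strongly exposed points of that part suffice. Examples show the limits of both reductions.

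**Keywords:** error bounds, convex constrained system, bidual, James boundary, strongly exposed point.

## 1. Introduction

Throughout, $X$ is a real Banach space, $Y$ is a real normed space, $C\subset X$ is closed and convex, and $S\colon X\rightrightarrows Y$ has a convex graph. Given $\bar y\in Y$, we study the system
$$x\in C,\qquad \bar y\in S(x).\tag{1}$$
Its solution set $M=C\cap S^{-1}(\bar y)$ is always assumed nonempty and closed. Its residual is the convex function
$$r(x)=\max\{d(x,C),\,d(\bar y,S(x))\}.$$
The system has a *local error bound with constant* $\gamma>0$ at $\bar x\in M$ if
$$d(x,M)\le\gamma\, r(x)\tag{2}$$
for all $x$ near $\bar x$. It has a *global error bound with constant* $\gamma$ if (2) holds on $X$. The choice $S(x)=[f(x),\infty)$, $\bar y=0$ gives the convex inequality system
$$x\in C,\qquad f(x)\le0.\tag{3}$$

Two families of criteria have grown out of the work of Hoffman (1952). One uses slopes or derivatives at points outside $M$ (see Azé and Corvellec, 2004; Cuong and Kruger, 2020; Han, 2026). The other, which is our subject, uses first-order information at points of $M$ only.

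For (3) in $\mathbb R^n$, Lewis and Pang (1998) showed that it is enough to bound directional derivatives from below along the directions normal to $M$. Zălinescu (2002) carried this over to reflexive spaces. Without reflexivity, nearest points and normal directions may fail to exist. Ng and Zheng (2004), for $C=X$, and Song (2007, Theorems 1 and 2), for (1), therefore test all unit vectors $h$ such that $\langle x^*,h\rangle\ge\sigma$ for some unit normal $x^*$. Here one number $\sigma<1$ must serve for all points and all normals.

The dual criterion is the strong basic constraint qualification (strong BCQ). It asks that every unit normal be represented exactly by uniformly bounded multipliers (see Burke and Deng, 2002; Zheng and Ng, 2007; Song, 2007). For global bounds, the last two papers restrict this test to a subset that generates $M$ through convex combinations and recession directions. Later work has extended criteria of both types to certain nonconvex data (see Huang, He and Wei, 2015; Wei, Théra and Yao, 2022, 2023).

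In this paper we keep Song's setting and weaken the tests in two ways, with no loss in the constant.

First, we remove the common tolerance (Theorems 1 and 2). It is enough to test the limit $\sigma\uparrow1$ separately for each point and each normal in a James boundary. In dual terms, multipliers need not represent a normal. They need only shorten it, by an amount that may be arbitrarily small but is proportional to their size. The new content here concerns nonreflexive spaces, where it rests on a substitute for the metric projection (Lemma 3).

Second, we reduce the set of points at which the strong BCQ is checked (Theorem 3). This applies to bounded parts of $M$ in any Banach space. If $X$ has the Radon–Nikodým property and $M$ has at least one strongly exposed point, then the strongly exposed points of $M$ determine the global constant (Corollary 2).

Proposition 1 and Example 1 show how far the two reductions can go, and that they cannot be combined. Section 4 treats (3) for continuous $f$ and gives a criterion in $C_0(T)$ that involves only the signs of the normals.

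## 2. Notation and basic results

We write $B_{X^*}$ for the closed dual unit ball and $B(x,\delta)$ for a closed ball in $X$. Tangent cones $T$, normal cones $N$ and subdifferentials are those of convex analysis. For $u\in M$ put $A(u)=B_{X^*}\cap N_M(u)$ and $p(u,h)=d(h,T_M(u))$. It is standard that
$$p(u,h)=\max_{x^*\in A(u)}\langle x^*,h\rangle=\inf_{t>0}t^{-1}d(u+th,M).\tag{4}$$
The last expression shows that $p$ is upper semicontinuous on $M\times X$.

We use the derivative and the coderivative
$$\hat DS(u,\bar y)(h)=\Big\{k\in Y\;\Big|\;\lim_{t\downarrow0}d\big(k,t^{-1}(S(u+th)-\bar y)\big)=0\Big\},$$
$$D^*S(u,\bar y)(y^*)=\{b^*\in X^*\mid (b^*,-y^*)\in N_{\operatorname{gr}S}(u,\bar y)\}.$$
The primal and dual data of (1) at $u\in M$ are
$$\rho(u,h)=\max\{d(h,T_C(u)),\,d(0,\hat DS(u,\bar y)(h))\},$$
$$K(u)=\{a^*+b^*\mid a^*\in N_C(u),\ b^*\in D^*S(u,\bar y)(y^*),\ \|a^*\|+\|y^*\|\le1\}.$$
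We say that the *strong BCQ holds at $u$ with constant $\gamma$* if $A(u)\subset\gamma K(u)$.

For a unit vector $x^*\in N_M(u)$ let
$$J(x^*)=\{h^{**}\in X^{**}\mid \|h^{**}\|=1=\langle h^{**},x^*\rangle\},$$
$$\mu(u,x^*)=\lim_{\sigma\uparrow1}\ \inf\{\rho(u,h)\mid \|h\|=1,\ \langle x^*,h\rangle\ge\sigma\}\in[0,\infty].$$

A set $\mathcal B(u)$ of unit vectors of $N_M(u)$ is a *James boundary at $u$* if, for each $h\notin T_M(u)$, the maximum in (4) is attained on $\mathcal B(u)$. One may take all unit normals or, by the Krein–Milman theorem, only the nonzero extreme points of $A(u)$. From now on a James boundary $\mathcal B(u)$ is fixed at each $u\in M$. No relation between the choices at different points is required.

The first lemma is part of Lemma 1 in Song (2007), where it is traced to Ng and Yang (2002).

**Lemma 1.** *If $y\in X\setminus M$ and $0<\sigma<1$, there are $v\in M$ and a unit vector $x^*\in N_M(v)$ with $\sigma\|y-v\|\le\langle x^*,y-v\rangle$.*

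The next lemma is routine; compare Lemma 2 in Song (2007).

**Lemma 2.** *Let $u\in M$. Then $\rho(u,h)=\inf_{t>0}t^{-1}r(u+th)$ and $K(u)=\partial r(u)$. Moreover,*
$$\rho(u,h)\le r(x)\quad\text{whenever } h\in x-u+\operatorname{cone}(M-u).\tag{5}$$

*Proof.* The sets $t^{-1}(S(u+th)-\bar y)$ increase as $t\downarrow0$, and $\hat DS(u,\bar y)(h)$ is the closure of their union. Together with (4) for the set $C$, this gives the first formula.

Next, $g\in\partial r(u)$ if and only if the continuous convex function
$$(c,x,y)\mapsto\max\{\|x-c\|,\|y-\bar y\|\}-\langle g,x-u\rangle$$
attains its minimum over $C\times\operatorname{gr}S$ at $(u,u,\bar y)$. This happens if and only if there is $(a^*,y^*)$ with $\|a^*\|+\|y^*\|\le1$ such that
$$\langle a^*,c-u\rangle+\langle g-a^*,x-u\rangle-\langle y^*,y-\bar y\rangle\le0\quad\text{on }C\times\operatorname{gr}S.$$
The last condition means that $a^*\in N_C(u)$ and $g-a^*\in D^*S(u,\bar y)(y^*)$.

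Finally, let $h=x-u+a(m-u)$ with $a\ge0$ and $m\in M$, and put $t=1/(1+a)$. Then $r(u+th)=r(tx+(1-t)m)\le t\,r(x)$. ∎

Lemma 1 produces a new point for each $\sigma$. The following lemma produces a single point at which the tolerance tends to zero. To do so, it modifies the direction $x-u$ by feasible directions, which is harmless by (5). The averaging with geometric weights is borrowed from the proofs of James's theorem and of Simons' inequality (Simons, 1972).

**Lemma 3.** *Let $x\in X\setminus M$, $d=d(x,M)$ and $0<\varepsilon<d$. There exist $u\in M$, $w\in X\setminus T_M(u)$, $\alpha\ge d-\varepsilon$ and vectors $h_n\in x-u+\operatorname{cone}(M-u)$ such that*
$$\|x-u\|\le d+\varepsilon,\qquad \|h_n\|\to\alpha,$$
*and $\langle x^*,h_n\rangle\to\alpha$ for every $x^*\in A(u)$ with $\langle x^*,w\rangle=p(u,w)$.*

*Proof.* Call a map $H\colon M\to X$ *admissible* if $H(v)=x-v+a(m-v)$ for some $a\ge0$ and $m\in M$. Since $M$ is convex, admissibility is preserved by convex combinations and by adding a term $a'(m'-v)$ with $a'\ge0$, $m'\in M$. We have $H(v)-H(v')=(1+a)(v'-v)\in T_M(v)$, so
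$$p(v,H(v))\le\|H(v')\|\quad\text{for all }v,v'\in M.\tag{6}$$

Furthermore, for every $\xi>0$ there is $v\in M$ with
$$\|H(v)\|\le p(v,H(v))+\xi.\tag{7}$$
Indeed, $H(v)=(1+a)(y-v)$ with $y=(x+am)/(1+a)$. If $y\in M$, take $v=y$. Otherwise Lemma 1 gives $v$ with $\sigma\|H(v)\|\le p(v,H(v))$. By (6), $\|H(v)\|-p(v,H(v))\le(\sigma^{-1}-1)\|H(m)\|$, and we take $\sigma$ close to $1$.

*Step 1: construction.* Put $\beta=\varepsilon/2$, $\beta_n=4^{-n}\beta$ and $\delta_0=\beta$. We define admissible maps $H_n,W_n$ and points $v_n\in M$, and write $\alpha_n=p(v_n,W_n(v_n))$.

Let $H_0(v)=W_0(v)=x-v$, and choose $v_0$ by (7) with $\xi=\beta$. By (6) and (7),
$$d-\beta\le\alpha_0\le d,\qquad\|x-v_0\|\le d+\beta.$$

Let $n\ge1$. Using the upper semicontinuity of $p$, choose $0<\delta_n\le\delta_{n-1}/2$ such that every $v\in M\cap B(v_{n-1},2\delta_n)$ satisfies
$$p(v,W_{n-1}(v))\le\alpha_{n-1}+\beta_n,\tag{8}$$
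$$\|W_{n-1}(v)-W_{n-1}(v_{n-1})\|\le\beta_n,\qquad\|H_{n-1}(v)-H_{n-1}(v_{n-1})\|\le\beta_n.\tag{9}$$
Set $a_n=(2\|W_{n-1}(v_{n-1})\|+\beta_n)/\delta_n$ and
$$H_n(v)=W_{n-1}(v)+a_n(v_{n-1}-v),\qquad W_n=(1-2^{-n})W_{n-1}+2^{-n}H_n.$$
Choose $v_n$ by (7), applied to $H_n$ with $\xi=\beta_n$.

A normal at $v$ is nonpositive on $v_{n-1}-v$. Hence
$$\langle x^*,H_n(v)\rangle\le\langle x^*,W_n(v)\rangle\le\langle x^*,W_{n-1}(v)\rangle\quad(v\in M,\ x^*\in A(v)).\tag{10}$$

*Step 2: convergence.* Note that $H_n(v_{n-1})=W_{n-1}(v_{n-1})$. By (7) and (6), $\|H_n(v_n)\|\le\|W_{n-1}(v_{n-1})\|+\beta_n$. Therefore
$$a_n\|v_n-v_{n-1}\|\le\|H_n(v_n)-H_n(v_{n-1})\|\le a_n\delta_n.$$
Thus $v_n$ converges to some $u\in M$, and $\|u-v_{n-1}\|\le2\delta_n$ for all $n\ge1$. In particular, $\|x-u\|\le d+2\beta=d+\varepsilon$, and (8), (9) apply to both $v=v_n$ and $v=u$.

Using (6), (7), (10) twice, and (8), in this order, we get
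$$\begin{aligned}\alpha_{n-1}&\le\|H_n(v_n)\|\le p(v_n,H_n(v_n))+\beta_n\le\alpha_n+\beta_n\\&\le p(v_n,W_{n-1}(v_n))+\beta_n\le\alpha_{n-1}+2\beta_n.\end{aligned}$$
So $|\alpha_n-\alpha_{n-1}|\le\beta_n$. Hence $\alpha_n$ converges to some $\alpha$, with
$$|\alpha-\alpha_{n-1}|\le2\beta_n,\qquad\alpha\ge d-2\beta=d-\varepsilon>0.$$
The same chain gives $\|H_n(v_n)\|\to\alpha$.

Put $h_n=H_n(u)$ and $w_n=W_n(u)$. Then $h_n\in x-u+\operatorname{cone}(M-u)$, and $\|h_n\|\to\alpha$ by (9). Each $w_n$ is a convex combination of $h_0,\dots,h_n$, so $(w_n)$ is bounded. Since $w_n-w_{n-1}=2^{-n}(h_n-w_{n-1})$, it converges to some $w$.

By (9), $W_n(v_n)\to w$ as well. Upper semicontinuity yields $p(u,w)\ge\alpha>0$, so $w\notin T_M(u)$.

*Step 3: the maximizing normals.* Let $x^*\in A(u)$ satisfy $\langle x^*,w\rangle=p(u,w)$. By (10), the sequence $\langle x^*,w_n\rangle$ is nonincreasing, so $\langle x^*,w_n\rangle\ge\langle x^*,w\rangle\ge\alpha$. By (8),
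$$\langle x^*,w_{n-1}\rangle\le\alpha_{n-1}+\beta_n\le\alpha+3\beta_n.$$
Consequently,
$$2^{-n}\langle x^*,h_n\rangle=\langle x^*,w_n\rangle-(1-2^{-n})\langle x^*,w_{n-1}\rangle\ge2^{-n}\alpha-3\beta_n.$$
Thus $\alpha-3\beta2^{-n}\le\langle x^*,h_n\rangle\le\|h_n\|$, and the assertion follows. ∎

## 3. Main results

We begin with local error bounds.

**Theorem 1.** *Let $\bar x\in M$ and $\gamma>0$. The following statements are equivalent, where each of* (ii)–(v) *is required to hold, for some $\delta>0$, at all $u\in M\cap B(\bar x,\delta)$:*

(i) *system* (1) *has a local error bound with constant $\gamma$ at $\bar x$;*

(ii) $A(u)\subset\gamma K(u)$;

(iii) *for every $x^*\in\mathcal B(u)$ there is $\theta=\theta(u,x^*)\in[0,1)$ such that*
$$x^*\in(1-\theta)\gamma K(u)+\theta B_{X^*};$$

(iv) *for every $x^*\in\mathcal B(u)$ and every $h^{**}\in J(x^*)$,*
$$\sup_{g\in K(u)}\langle h^{**},g\rangle\ge1/\gamma;$$

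(v) *$\mu(u,x^*)\ge1/\gamma$ for every $x^*\in\mathcal B(u)$.*

*Proof.* (i) ⇒ (ii). Let $u\in M$ lie in the interior of a ball on which (2) holds, and let $x^*\in A(u)$. Then $\langle x^*,x-u\rangle\le d(x,M)\le\gamma r(x)$ for $x$ near $u$. By convexity, $x^*\in\gamma\partial r(u)=\gamma K(u)$.

(ii) ⇒ (iii). Take $\theta=0$.

(iii) ⇒ (iv). Choose $g\in K(u)$ with $\|x^*-(1-\theta)\gamma g\|\le\theta$. For $h^{**}\in J(x^*)$ we get $1\le(1-\theta)\gamma\langle h^{**},g\rangle+\theta$. Hence $\langle h^{**},g\rangle\ge1/\gamma$.

(iv) ⇒ (v). Choose unit vectors $k_n$ with $\langle x^*,k_n\rangle\to1$ and $\rho(u,k_n)\to\mu(u,x^*)$. Let $h^{**}$ be a weak\* cluster point of $(k_n)$ in $X^{**}$. Then $h^{**}\in J(x^*)$. For $g\in K(u)$, Lemma 2 gives $\langle g,k_n\rangle\le\rho(u,k_n)$. So $\langle h^{**},g\rangle\le\mu(u,x^*)$, and (v) follows.

(v) ⇒ (i). Let $x\in B(\bar x,\delta/3)\setminus M$ and $0<\varepsilon<d=d(x,M)$. Take $u,w,\alpha,h_n$ from Lemma 3. Then $\|u-\bar x\|\le d+\varepsilon+\delta/3\le\delta$.

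Since $w\notin T_M(u)$, some $x^*\in\mathcal B(u)$ satisfies $\langle x^*,w\rangle=p(u,w)$. Lemma 3 gives $\langle x^*,h_n/\|h_n\|\rangle\to1$. By (5),
$$\frac1\gamma\le\mu(u,x^*)\le\liminf_{n\to\infty}\frac{\rho(u,h_n)}{\|h_n\|}\le\frac{r(x)}{\alpha}\le\frac{r(x)}{d-\varepsilon}.\tag{11}$$
Letting $\varepsilon\downarrow0$ gives (2). ∎

**Remark 1.** The equivalence of (i) and (ii) is known (Zheng and Ng, 2007; Song, 2007). Song uses the set $B_{X^*}\cap N_C(u)+D^*S(u,\bar y)(B_{Y^*})$, which lies between $K(u)$ and $2K(u)$.

The weakest condition in Song's Theorem 1 is (iv)′. It asks for $\sigma<1$ and $\eta>0$ such that $\rho(u,h)\ge\eta$ whenever $u\in M$ is near $\bar x$, $\|h\|=1$ and $\langle x^*,h\rangle\ge\sigma$ for some unit normal $x^*$ at $u$. This implies (v) with $\gamma=1/\eta$, but (v) permits $\sigma$ to depend on $(u,x^*)$ and concerns only the normals in $\mathcal B(u)$.

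Similarly, (iii) is an easy consequence of Lemma 1 as a sufficient condition when it holds for all unit normals with one $\theta<1$. Remainder balls of a fixed radius also occur in the nonconvex theory (see Wei, Théra and Yao, 2023, Theorem 3.2). In (iii), however, $\theta(u,x^*)$ may approach the value $1$, for which the inclusion says nothing.

If $X$ is reflexive, a nearest point can replace Lemma 3. If, in addition, $r$ is continuous and all unit normals are used, then (iv) is the criterion of Lewis and Pang and of Zălinescu.

The choice $S(x)=x-D$, $\bar y=0$ gives a result on two sets.

**Corollary 1.** *Let $C,D\subset X$ be closed and convex, $\bar x\in M=C\cap D$ and $\gamma>0$. Then*
$$d(x,M)\le\gamma\max\{d(x,C),d(x,D)\}\quad\text{for all $x$ near }\bar x$$
*if and only if, for all $u\in M$ near $\bar x$ and all $x^*\in\mathcal B(u)$, there are $a^*\in N_C(u)$ and $b^*\in N_D(u)$, not both zero, with*
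$$\|x^*-a^*-b^*\|\le1-\gamma^{-1}(\|a^*\|+\|b^*\|).$$

*Proof.* Here $K(u)$ consists of the sums $a^*+b^*$ of such normals with $\|a^*\|+\|b^*\|\le1$. The stated condition is therefore (iii). ∎

We turn to global error bounds.

**Theorem 2.** *Let $\gamma>0$. System* (1) *has a global error bound with constant $\gamma$ if and only if one, and then each, of the conditions* (ii)–(v) *of Theorem 1 holds at all $u\in M$.*

*Proof.* The implications from (i) to (v) were proved point by point. If (v) holds on $M$, then (11) applies to every $x\notin M$. ∎

Let $\tau(\bar x)$ and $\tau$ be the infima of the local and global error bound constants. With $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$, the two theorems give
$$\frac1{\tau(\bar x)}=\lim_{\delta\downarrow0}\ \inf_{\substack{u\in M\cap B(\bar x,\delta)\\ x^*\in\mathcal B(u)}}\mu(u,x^*),\qquad\frac1\tau=\inf_{\substack{u\in M\\ x^*\in\mathcal B(u)}}\mu(u,x^*).$$
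The limit $\sigma\uparrow1$ is taken here before the infimum over points and normals.

We next reduce the set of test points. Recall that $X$ has the *Radon–Nikodým property* (RNP) if every nonempty bounded closed convex subset has slices of arbitrarily small diameter. It has the *Krein–Milman property* (KMP) if every such subset has an extreme point. We use three classical facts (see Phelps, 1993; Fabian et al., 2011).

- The functionals that attain their maximum on a nonempty bounded closed convex set are norm dense in $X^*$ (Bishop–Phelps).
- Under the RNP, the functionals that strongly expose a point of such a set are already norm dense.
- The open slices containing an extreme point of a weak\* compact convex set form a base of relative weak\* neighborhoods of that point (Choquet's lemma).

**Theorem 3.** *Let $Q\subset X$ be closed and convex, with $P=M\cap Q$ nonempty and bounded. Let $U\subset P$ be such that*
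$$\bigcup_{v\in U}N_P(v)\ \text{ is norm dense in }X^*.\tag{12}$$
*For $\gamma>0$ put $E=\{u\in M\mid A(u)\not\subset\gamma K(u)\}$. Then*
$$E\cap\operatorname{int}Q\subset\overline{\operatorname{conv}}\,(E\cap U).\tag{13}$$
*In particular, if the strong BCQ holds on $U$ with constant $\gamma$, then* (1) *has a local error bound with constant $\gamma$ at every point of $M\cap\operatorname{int}Q$, and a global one if $Q=X$.*

*Condition* (12) *holds in each of the following cases:*

(a) *$X$ is arbitrary, and every extreme point of the weak\* closure $\tilde P$ of $P$ in $X^{**}$ has a weak\* neighborhood $V$ with $V\cap P\subset U$;*

(b) *$X$ has the RNP and $U$ is the set of strongly exposed points of $P$;*

(c) *$X$ has the KMP and $U$ is the set of extreme points of $P$.*

*Proof.* Let $R=\operatorname{diam}P$, and let $u\in M\cap\operatorname{int}Q$ lie outside $\overline{\operatorname{conv}}(E\cap U)$. We show that $u\notin E$.

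There are $y^*\in X^*$ and $c>0$ with $\langle y^*,v-u\rangle\le-c$ for all $v\in E\cap U$. Fix $x^*\in A(u)$. For $t>0$, use (12) to choose $v_t\in U$ and $z_t^*\in N_P(v_t)$ with $\|z_t^*-x^*-ty^*\|\le t^2$. Since $\langle x^*,v_t-u\rangle\le0$,
$$0\le\langle z_t^*,v_t-u\rangle\le t\langle y^*,v_t-u\rangle+Rt^2.\tag{14}$$
Thus $\langle y^*,v_t-u\rangle\ge-Rt$, so $v_t\notin E$ for small $t$. Also $\langle z_t^*,v_t-u\rangle\to0$ as $t\downarrow0$.

Choose $s>0$ with $B(u,s)\subset Q$. As $M$ meets $\operatorname{int}Q$, we can write $z_t^*=a_t^*+b_t^*$ with $a_t^*\in N_M(v_t)$ and $b_t^*\in N_Q(v_t)$. Then
$$\langle a_t^*,v_t-u\rangle\ge0,\qquad\langle b_t^*,v_t-u\rangle\ge s\|b_t^*\|.$$
The sum of the left-hand sides tends to zero. Hence $b_t^*\to0$, $a_t^*\to x^*$ and $\langle a_t^*,v_t-u\rangle\to0$.

For small $t$ and $x\in\operatorname{dom}r$, the strong BCQ at $v_t$ and Lemma 2 give
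$$\langle a_t^*,x-v_t\rangle\le\gamma\|a_t^*\|\,r(x).$$
In the limit, $\langle x^*,x-u\rangle\le\gamma r(x)$, that is, $x^*\in\gamma K(u)$. This proves (13). The assertions on error bounds follow from Theorems 1 and 2.

It remains to verify (12). In case (a), let $x^*\in X^*$. It attains its maximum over $\tilde P$ at an extreme point $e$. Choquet's lemma gives $y^*\in X^*$ and $c>0$ such that the corresponding neighborhood $V$ contains
$$\{z\in\tilde P\mid\langle z-e,y^*\rangle>-c\}.$$
By the Bishop–Phelps theorem, there are $v_t\in P$ and $z_t^*\in N_P(v_t)$ with $\|z_t^*-x^*-ty^*\|\le t^2$. Estimate (14) holds with $e$ in place of $u$. So $v_t\in V\cap P\subset U$ for small $t$, while $z_t^*\to x^*$.

Case (b) is the second classical fact above. In case (c), a functional attaining its maximum on $P$ does so on a bounded closed face, which contains an extreme point of $P$. Now apply the Bishop–Phelps theorem. ∎

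Taking $Q=B(\bar x,\delta)$ gives a local test for an arbitrary $M$. Taking a half-space gives the next result. A *denting point* of $M$ is a point that lies in open slices of $M$ of arbitrarily small diameter.

**Corollary 2.** *Let $X$ have the RNP and let $\gamma>0$.*

(a) *Suppose that $M$ has a strongly exposed point, as it does when it is bounded. Then* (1) *has a global error bound with constant $\gamma$ if and only if the strong BCQ holds with constant $\gamma$ at all strongly exposed points of $M$.*

(b) *Suppose that $\bar x$ is a denting point of $M$. Then* (1) *has a local error bound with constant $\gamma$ at $\bar x$ if and only if the strong BCQ holds with constant $\gamma$ at all strongly exposed points of $M$ near $\bar x$.*

*Proof.* Necessity follows from Theorems 1 and 2. For sufficiency, let $\Sigma=\{v\in M\mid\langle y^*,v\rangle>c\}$ be a nonempty bounded slice and let $Q=\{x\mid\langle y^*,x\rangle\ge c\}$. Then $P=\overline\Sigma$ is bounded.

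If $E$ meets $\Sigma$, then (13) and case (b) of Theorem 3 show that $E\cap\Sigma$ contains a strongly exposed point $v$ of $P$. The convex sets $P$ and $M$ coincide near $v$, so $v$ is strongly exposed in $M$. Thus $E$ misses every bounded slice whose points that are strongly exposed in $M$ all satisfy the strong BCQ.

For (b), apply this to a small slice containing $\bar x$ and use Theorem 1.

For (a), a strongly exposed point provides one bounded slice $\Sigma$. Any larger slice defined by the same $y^*$ is mapped into $\Sigma$ by a suitable homothety centered in $\Sigma$, and is therefore bounded. These slices cover $M$. Hence $E=\emptyset$, and Theorem 2 applies. ∎

**Remark 2.** Let $M$ be bounded and $Q=X$. Every $U$ with $\operatorname{conv}U=M$ satisfies (12), by the Bishop–Phelps theorem. So, for bounded $M$, Theorem 3 contains the reductions of Zheng and Ng (2007) and of Song (2007, Theorem 2). It goes further even in the plane: the convex hull of the exposed points of a stadium omits its two straight edges. For unbounded $M$, their reductions and ours are different statements.

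The following proposition shows that the ingredients of these results are needed.

**Proposition 1.**

(a) *Consider the condition that $\rho(u,h)\ge1/\gamma$ whenever $u\in M$, $h\in X$, $\|h\|=1$ and $\langle x^*,h\rangle=1$ for some $x^*\in A(u)$. It implies a global error bound for all systems* (1) *in $X$ if and only if $X$ is reflexive.*

(b) *The strong BCQ with a common constant at all strongly exposed (respectively, extreme) points implies a global error bound for all systems in $X$ with bounded $M$ if and only if $X$ has the RNP (respectively, the KMP).*

(c) *Let $X$ be a Hilbert space, $M$ bounded, $Q=X$ and $\emptyset\ne U\subset M$. If* (12) *fails, some system with solution set $M$ satisfies the strong BCQ on $U$ with constant $1$ but has no global error bound with constant $1$.*

(d) *Let $M=\{0\}$, and let $\mathcal B$ be a set of unit functionals that is not a James boundary at $0$. Then some system with solution set $M$ has no local error bound, although $\mu(0,x^*)=\infty$ for all $x^*\in\mathcal B$.*

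*Proof.* All examples have $C=X$, $Y=\mathbb R$, $\bar y=0$ and $S(x)=[f(x),\infty)$.

(a) If $X$ is reflexive and $x\notin M$, take a nearest point $u$ and apply the condition and (5) to $h=(x-u)/\|x-u\|$. If $X$ is not reflexive, James's theorem gives a unit $z^*\in X^*$ that does not attain its norm. For $f(x)=\langle z^*,x\rangle^2$ the condition is vacuous, and there is no error bound.

(b) Sufficiency is Theorem 3. If the property fails, there is a nonempty bounded closed convex set $M$ with no point of the kind in question. Take $f=d(\cdot,M)^2$.

(c) There are a unit vector $z$ and $\kappa<1$ with $\langle x^*,z\rangle\le\kappa$ for all $x^*\in A(v)$, $v\in U$. Put
$$f(x)=\max\Big\{\tfrac12d(x,M),\ \sup_{v\in U}p(v,x-v)\Big\}.$$
This convex function vanishes exactly on $M$, and $A(v)\subset\partial f(v)$ for $v\in U$. Let $u$ maximize $\langle z,\cdot\rangle$ over $M$. Then $d(u+z,M)=1$, whereas $f(u+z)\le\max\{1/2,\kappa\}<1$.

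(d) Take a unit vector $h$ with $\langle x^*,h\rangle<1$ for all $x^*\in\mathcal B$. Let $f(th)=t^2$ for $t\ge0$ and $f=\infty$ elsewhere. Then $\rho(0,k)=\infty$ for every unit vector $k\ne h$. ∎

**Example 1.** In the Euclidean plane let $C=X$ and $f(s,t)=\max\{t^2,|s|+|t|-1\}$, so that $M=[-1,1]\times\{0\}$. At $u=(1,0)$,
$$N_M(u)=\{(a,b)\mid a\ge0\},\qquad K(u)=\operatorname{conv}\{(0,0),(1,1),(1,-1)\}.$$
Since $a+|b|\ge1$ for unit normals, conditions (iv) and (v) hold at $u$ with $\gamma=1$. Expanding $\|x^*-\lambda g\|$ at $\lambda=0$ shows that (iii) holds at $u$ for every $\gamma>1$. But (ii) fails at $u$ for every $\gamma$, because $(0,1)\notin\operatorname{cone}K(u)$.

Thus (iii)–(v) are strictly weaker than the strong BCQ at an individual point. By symmetry they hold at both extreme points of $M$, yet $f(0,t)=t^2$ for small $t$ rules out an error bound. Hence (iii)–(v) cannot replace the strong BCQ in Theorem 3.

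## 4. Applications to convex inequalities

Let $f\colon X\to\mathbb R$ be continuous and convex, and suppose that the solution set $M$ of (3) is nonempty. Then $r=\max\{f,d(\cdot,C)\}$, and
$$K(u)=\operatorname{conv}\big(\partial f(u)\cup(B_{X^*}\cap N_C(u))\big)\quad\text{for }u\in C\cap f^{-1}(0).$$
For $g,x^*\in X^*$ with $\|x^*\|=1$, we use the lower semi-inner product (compare Lumer, 1961)
$$[g,x^*]=\lim_{t\downarrow0}\frac{1-\|x^*-tg\|}{t}=\min_{h^{**}\in J(x^*)}\langle h^{**},g\rangle.$$

**Theorem 4.** *Let $\gamma>0$, and assume that $\gamma\ge1$ or $C=X$. System* (3) *has a global error bound with constant $\gamma$ if and only if, for every $u\in C\cap f^{-1}(0)$ and every $x^*\in\mathcal B(u)$, some $g\in K(u)$ satisfies*
$$[g,x^*]\ge1/\gamma.$$
*The same condition for $u$ near $\bar x\in M$ characterizes a local error bound with constant $\gamma$ at $\bar x$.*

*Proof.* For necessity, take $g=x^*/\gamma$, which lies in $K(u)$ by (ii). Conversely, the condition implies (iv) at the points of $C\cap f^{-1}(0)$. If $u\in M$ and $f(u)<0$, then $A(u)=B_{X^*}\cap N_C(u)=K(u)$. So (ii), and hence (iv), holds at $u$ when $\gamma\ge1$ or $C=X$. Apply Theorems 1 and 2. ∎

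Now let $X=C_0(T)$ for a locally compact Hausdorff space $T$; this includes $c_0$ and $C[0,1]$. Identify $X^*$ with the finite regular signed Borel measures on $T$, and write $m=m^+-m^-$ for the Jordan decomposition.

**Corollary 3.** *Let $C=X=C_0(T)$ and $\gamma>0$. The following statements are equivalent:*

(a) *$d(x,M)\le\gamma\max\{f(x),0\}$ for all $x\in X$;*

(b) *for every $u\in f^{-1}(0)$ and every nonzero $m\in N_M(u)$, there is $g\in\partial f(u)$ with*
$$g^+\ll m^+,\qquad g^-\ll m^-,\qquad\|g\|\ge1/\gamma;$$

(c) *for every such $u$ and $m$, there is $g\in\partial f(u)$ whose Lebesgue decomposition $g=\varphi m+g_s$, $g_s\perp m$, satisfies*
$$\int\varphi\,d|m|-\|g_s\|\ge1/\gamma.$$

*Proof.* We may assume $\|m\|=1$. Here $K(u)=[0,1]\partial f(u)$. Under (a), the strong BCQ gives $m=\gamma\lambda g$ with $0<\lambda\le1$ and $g\in\partial f(u)$, which proves (b). Under (b), we have $g_s=0$ and $\varphi\ge0$, so the expression in (c) equals $\|g\|$.

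Finally, $\|m-tg\|=\int|1-t\varphi|\,d|m|+t\|g_s\|$ for $t>0$. By dominated convergence, the expression in (c) is $[g,m]$. Thus (c) implies (a) by Theorem 4. ∎

In $c_0$, condition (c) reads
$$\sum_{m_i\ne0}g_i\operatorname{sgn}m_i-\sum_{m_i=0}|g_i|\ge1/\gamma,$$
so only the sign pattern of the normal matters. The subgradient $g$ may be concentrated on coordinates where $m$ is arbitrarily small, and a direction with $\langle m,h\rangle\ge\sigma$ can have the wrong signs there. The condition therefore provides no common $\sigma<1$ in advance, and it is Lemma 3 that makes it sufficient.
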